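# Who Should Explore Where: Optimal Behavior Policies for Adversarially-Robust Federated Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $N$ agents each collect a trajectory of length $T$ from a common Markov decision process, and an $\varepsilon$-fraction of them are adversarial. Existing guarantees for learning $Q^*$ take the agents' behavior policies as given. We determine what is achievable when the server chooses them. Let $\Lambda_k$ be the largest number such that some $k$ policies cover the state-action space, with every pair visited at frequency at least $\Lambda_k$ by one of them. For every communicating transition kernel, fixed discount factor and sufficiently large $T$, the optimal error is, up to logarithmic factors,

$$\frac{\varepsilon+N^{-1/2}}{\sqrt{T\Lambda_k}},\qquad k=\max\{1,\lceil\varepsilon^2N\rceil\}.$$

The upper bound is attained by assigning regions to random committees. It requires neither knowledge of the kernel nor mixing, and its horizon factor $(1-\gamma)^{-3/2}$ is optimal in the worst case. The lower bound holds for all adaptive protocols. In particular, the corruption term is $\widetilde O(\varepsilon\sqrt{D/T})$ on every process of diameter $D$, whereas all fixed behavior policies incur $\Omega(\varepsilon\sqrt{d/T})$ when there are $d$ state-action pairs.

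## 1 Introduction

Federated reinforcement learning (FRL) shortens the trajectory each agent must collect by pooling the experience of many. Adversarial agents limit this gain. Maity and Mitra [1] recently quantified the limit for asynchronous Q-learning. If every agent visits every state-action pair with probability at least $\lambda_{\min}$, their algorithm has error

$$\widetilde O\left(\frac{\varepsilon+N^{-1/2}}{(1-\gamma)^{5/2}\sqrt{\lambda_{\min}T}}\right).\tag{1}$$

They also show that the term $\varepsilon/\sqrt{\lambda_{\min}T}$ cannot be avoided when the behavior policies are prescribed. With $d$ pairs we have $\lambda_{\min}\le1/d$, so (1) stops improving at $N\approx\varepsilon^{-2}$, at a level of at least $\varepsilon\sqrt{d/T}$.

The same paper treats *partial coverage*, where each pair is observed only by its own set of source agents. This suggests a design question. A liar can hide only within the sampling noise of a single honest agent, and an agent confined to a small region has little noise there. However, small regions leave few witnesses per pair, and the dynamics may not let an agent stay in its region. *How should a server divide exploration among agents it cannot trust, and what error results?*

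**Our Contributions.**

- **An Optimal Division of Labor.** Theorem 1 achieves the rate in the abstract on every unknown communicating MDP, for any $\varepsilon<1/2$, from one Markovian trajectory per agent.
- **A Lower Bound for Every Kernel.** Theorem 2 matches this rate on each kernel, even against protocols that know the kernel and reassign agents after every step. It also shows that the horizon factor is necessary for every profile $(\Lambda_k)_{k\ge1}$.
- **A Separation from Fixed Policies.** Theorem 3 shows that fixed behavior policies, however heterogeneous, are limited by $\Lambda_1$. Their error can be larger by a factor $\widetilde\Omega(\sqrt d)$.

**Related Work.** Robust federated Q-learning was studied under synchronous sampling in [2]. Chen et al. [3] bound the regret of episodic exploration with adversarial agents. Their honest agents all run the same policy, and their corruption term grows with the numbers of states and actions. Without adversaries, Woo et al. [4] show that the average of the agents' visitation probabilities is what matters, and De Paola et al. [5] study diverse policies for parallel entropy maximization. The quantity $1/\Lambda_1$ is the stationary analogue of the single-agent coverage complexity of Al-Marjani et al. [6]; see also [7]. Random committees are a classical device in fault tolerance and have been used for gradient aggregation [8]. To our knowledge, the optimal design of behavior policies under corruption has not been characterized.

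**Comparison with the Closest Work.** Appendix B.1 of [1] discusses choosing policies so that coverage holds, without optimizing them. Theorem 3 of [1] assumes that each source set has at most an $\varepsilon$-fraction of adversaries. We assume only a global budget. For large $T$ and up to logarithms, our bound is smaller by a factor of at least $1/(1-\gamma)$ than the bounds of [1] under *any* behavior policies. It also has no mixing-time factor.

## 2 Background and Problem Formulation

**MDP Model.** The state space $\mathcal S$ is finite, each state has a finite nonempty action set, and $\mathcal X$ is the set of the $d$ state-action pairs. Playing $x\in\mathcal X$ produces a reward $r\in[0,1]$ and a next state $s'\sim P(\cdot|x)$, independently of the past. The discount factor is $\gamma$, and $H:=1/(1-\gamma)$. For $V:\mathcal S\to\mathbb R$, write $PV(x)=\mathbb E[V(s')\mid x]$. Let $B_x(V)$ and $\sigma_x(V)$ be the mean and standard deviation of $r+\gamma V(s')$ at $x$. Then $Q^*(x)=B_x(V^*)$, where $V^*(s)=\max_aQ^*(s,a)$.

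**Assumption 1.** The kernel has diameter at most a known integer $D\ge1$. That is, any state can be reached from any other in expected time at most $D$ under a suitable policy.

**Our setting.** Each of $N$ agents controls its own copy of the MDP for $T$ steps, from an arbitrary initial state and without resets. A *protocol* specifies actions, messages and the server's output $\widehat Q$. It may be randomized and may communicate at every step.

**Adversarial Agent Model.** A set $\mathcal B$ of at most $\varepsilon N$ agents is corrupted before the run, where $\varepsilon\in[0,1/2)$ is known. The set may depend on the MDP and the protocol. Its members know the MDP, see all data and coin flips generated so far, collude, and send arbitrary messages. Throughout,

$$\bar\varepsilon:=\max\{\varepsilon,N^{-1/2}\},\qquad k:=\lceil\bar\varepsilon^2N\rceil,\qquad\kappa:=1-2\varepsilon,$$

and $c,C$ denote positive universal constants.

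**Coverage profile.** The stationary state-action distributions of behavior policies form the polytope

$$\Omega(P)=\Big\{\lambda\ge0:\ \sum_x\lambda(x)=1,\quad\sum_a\lambda(s,a)=\sum_x\lambda(x)P(s|x)\ \text{ for all }s\Big\}.$$

For a region $U\subseteq\mathcal X$, let $\Lambda(U)=\max_{\lambda\in\Omega(P)}\min_{x\in U}\lambda(x)$, with $\Lambda(\emptyset)=\infty$. The *coverage profile* of $P$ is

$$\Lambda_j:=\max_{\lambda_1,\dots,\lambda_j\in\Omega(P)}\ \min_{x}\ \max_{i\le j}\lambda_i(x)=\max_{U_1\sqcup\dots\sqcup U_j=\mathcal X}\ \min_{i\le j}\Lambda(U_i).$$

Thus $\Lambda_1$ is the best possible $\lambda_{\min}$ in (1). Averaging distributions in groups of $t$ shows that

$$\Lambda_j\le\Lambda_{j+1},\qquad\Lambda_{tj}\le t\Lambda_j\qquad(t,j\in\mathbb N).\tag{2}$$

**Problem 1.** For a family $\mathfrak M$ of MDPs, let $\mathrm{Err}(\mathfrak M)$ be the infimum of the bounds on $\|\widehat Q-Q^*\|_\infty$ that a protocol can guarantee with probability $3/4$, for every MDP in $\mathfrak M$ and every adversary. Determine $\mathrm{Err}(\mathfrak M(P))$, where $\mathfrak M(P)$ contains all MDPs with kernel $P$, and attain it without knowing $P$.

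**Challenges.** The best regions depend on the unknown kernel, and policies that cover them may mix arbitrarily slowly. On the converse side, an adaptive server could notice which pair is under attack and send everyone there. The usual attack on a single pair therefore does not yield the right lower bound.

## 3 Robust Federated Q-Learning with Random Committees

Fix $\delta\in(0,1)$ and set $L=\log(20dHN^2T/\delta)$ and

$$m_0=\Big\lceil\frac{8L}{\kappa^2\bar\varepsilon^2}\Big\rceil,\quad k_0=\max\Big\{1,\Big\lfloor\frac N{m_0}\Big\rfloor\Big\},\quad m=\Big\lfloor\frac N{k_0}\Big\rfloor,\quad f=\Big\lfloor\Big(\varepsilon+\frac{\kappa\bar\varepsilon}4\Big)m\Big\rfloor.$$

The distance between two kernels is $\max_x\mathrm{TV}(P(\cdot|x),P'(\cdot|x))$.

**Algorithm 1: `Lottery-Fed-Q`.**

1. **Pilot.** Each agent calls a pair *known* once it has played it $n_0=\lceil128D^2(|\mathcal S|+L)\rceil$ times, and estimates its transition law from those $n_0$ samples. In each of $8dn_0$ blocks of $2D$ steps, it maximizes the estimated probability of playing an unknown pair. It then reports its estimated kernel. The server selects a report $\widehat P$ that is within $1/(8D)$ of more than half of the reports.

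2. **Lottery.** The server finds a partition $U_1,\dots,U_{k_0}$ attaining $\widehat\Lambda:=\Lambda_{k_0}(\widehat P)$. It draws $k_0$ disjoint committees of size $m$ uniformly at random and assigns one to each region. It announces the assignment, $\widehat P$, and $n=\lfloor T\widehat\Lambda/64\rfloor$.

3. **Patrol.** An agent assigned a nonempty region $U$ runs $\lfloor T/(16D)\rfloor$ blocks of $8D$ steps. Before each block it sets $w(x)\propto\mathbf 1\{x\in U\}e^{-\nu(x)/(8D)}$, where $\nu$ counts its patrol visits so far. It follows the greedy policy of the average-reward equation (4) for kernel $\widehat P$ and reward $w$. It keeps its first $n$ patrol samples of each $x\in U$.

4. **Robust aggregation.** Set $Q_0=0$ and $K=\lceil H\log(NT)\rceil$. In round $t<K$, the server broadcasts $V_t=\max_aQ_t(\cdot,a)$. For each pair $x$ in its region, an agent reports the average of $r+\gamma V_t(s')$ over its kept samples. The server clips the $m$ reports to $[0,H]$, discards the $f$ largest and $f$ smallest, and averages the rest to obtain $Q_{t+1}(x)$. The output is $Q_K$.

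Missing reports and undefined choices are filled in arbitrarily.

**Key Messages.** A committee of about $\varepsilon^{-2}$ agents already reduces sampling error to the level of the adversarial bias. Further agents are better spent on shrinking the regions. The pilot needs accuracy only of order $1/D$, however small the target error is.

## 4 Main Results for `Lottery-Fed-Q`

**Theorem 1 (Finite-time rate).** *Suppose Assumption 1 holds, $T\ge CD^3d(|\mathcal S|+L)$, and $T\Lambda_k\ge C(D+H)L^2/\kappa^2$. Then, with probability at least $1-\delta$,*

$$\|Q_K-Q^*\|_\infty\le\frac{CL}{\kappa^2}\cdot\frac{H^{3/2}\,\bar\varepsilon}{\sqrt{T\Lambda_k}}.$$

**Discussion.** We treat $\kappa$ as a constant. The facts about profiles used here are proved in Appendix B.

- **A dimension-free corruption term.** Every kernel satisfies $\Lambda_k\ge1/((D+1)\lceil d/k\rceil)$. The error is therefore at most
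$$\widetilde O\left(H^{3/2}\sqrt D\left(\sqrt{\frac d{NT}}+\frac{\varepsilon}{\sqrt T}\right)\right).\tag{3}$$
Any balanced partition achieves (3), and with that choice the algorithm runs in polynomial time.

- **A longer linear speedup.** In a deterministic grid-world with reversible moves, $\Lambda_k\asymp\min\{1,k/d\}$, so (3) holds without $\sqrt D$. The speedup then lasts until $N\approx d/\varepsilon^2$, compared with $N\approx1/\varepsilon^2$ in (1).

- **The whole profile matters.** One might expect the rate to be $(NT\Lambda_1)^{-1/2}+\varepsilon(T\Lambda_d)^{-1/2}$, the clean rate plus the floor for infinitely many agents. This can be wrong by a polynomial factor. By Proposition 1, essentially every sequence obeying (2) is a profile, so the speedup in $N$ can stop and restart many times.

**Proof Sketch for Theorem 1.** The pilot estimates every $\Lambda(U)$ within a constant factor. The patrol therefore gives each honest agent $n\gtrsim T\Lambda_{k_0}$ samples of every pair in its region. The lottery spreads the adversaries evenly. The following lemma converts these facts into an error bound; Appendix C has the details.

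**Lemma 1 (Aggregation error).** *Condition on the run through step 2. Suppose $n\ge HL$ and no committee has more than $f$ adversaries. Let $\alpha=16\bar\varepsilon\kappa^{-1}\sqrt{L/n}$. Outside an event of probability $4\delta/5$, if all honest agents collect their samples, then $\|Q_K-Q^*\|_\infty\le19\alpha H^{3/2}$.*

**Information-Theoretic Lower Bound.** Let $\ell:=\log(e/\Lambda_1)$, so that $\log(ed)\le\ell\le\log(e(D+1)d)$.

**Theorem 2 (Lower bound for all protocols).** *Let $P$ be any kernel satisfying Assumption 1.*

*(a) If $T\ge D^2(|\mathcal S|+\log(4NT))$ and $T\Lambda_k\ge1$, then*

$$\mathrm{Err}(\mathfrak M(P))\ge\frac{c\,\bar\varepsilon}{\ell\sqrt{T\Lambda_k}}.$$

*(b) Suppose $H\ge2$, $T\ge(DH)^2(|\mathcal S|+\log(4NT))$ and $T\Lambda_k\ge H$. There is a family $\mathfrak M'$ of MDPs, each with $2d$ pairs, diameter $O(DH)$, and $j$-th profile value in $[\Lambda_j/9,\Lambda_j]$ for all $j$, such that*

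$$\mathrm{Err}(\mathfrak M')\ge\frac{c\,H^{3/2}\bar\varepsilon}{\ell\sqrt{T\Lambda_k}}.$$

**Main takeaway.** For fixed $\gamma$ and large $T$, Theorems 1 and 2(a) solve Problem 1 up to logarithms. Part (b) shows that no bound in terms of the profile has a better horizon exponent.

The proof, in Appendix D, has two ingredients. The first is an attack on all pairs at once, which makes the first $b$ samples that any agent takes of any pair uninformative. The second is a rounding argument. It turns any protocol that collects enough samples beyond this threshold into $k$ policies with coverage about $b/T$.

## 5 Extension to Fixed Behavior Policies

A protocol has *fixed behavior policies* if each agent's actions depend only on its own past observations and private coins. The policies may differ across agents and may be tailored to the kernel. This includes the full- and partial-coverage trajectory models of [1]. Write $\mathrm{Err}_{\rm fix}$ for the optimal error over such protocols.

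**Theorem 3 (Fixed policies cannot benefit from specialization).** *Under the respective hypotheses of Theorem 2, with $\Lambda_1$ in place of $\Lambda_k$, and for a family $\mathfrak M'$ with the properties listed there,*

$$\mathrm{Err}_{\rm fix}(\mathfrak M(P))\ge\frac{c\,\bar\varepsilon}{\sqrt{T\Lambda_1}}\ge c\,\bar\varepsilon\sqrt{\frac dT},\qquad\mathrm{Err}_{\rm fix}(\mathfrak M')\ge\frac{c\,H^{3/2}\bar\varepsilon}{\sqrt{T\Lambda_1}}.$$

**Discussion.** An adversary who knows the assignment in advance corrupts the specialists of one pair. The lottery prevents this, even though its outcome is public. At fixed $\gamma$, coordination by the server thus reduces the error by a factor $\widetilde\Omega(\sqrt{\Lambda_k/\Lambda_1})$. This is $\widetilde\Omega(\sqrt d)$ in grid-worlds with $N\ge d/\varepsilon^2$.

## 6 Conclusion

When behavior policies can be chosen, the error of robust federated Q-learning is governed by how well about $\varepsilon^2N$ policies can share the state-action space. Three questions remain open. We have not optimized the burn-in on $T$. We do not know whether a near-optimal partition can be found efficiently for every kernel. Finally, the factor $H^{3/2}$ is optimal for each profile, but individual kernels may allow a smaller one.

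## Appendix A: Standard Results

We use the minimax theorem, the Chernoff, Azuma–Hoeffding and Pinsker inequalities, and the following facts.

**Bernstein's inequality.** The average of $n$ i.i.d. variables in $[0,H]$ with variance $\sigma^2$ is within $\sigma\sqrt{2L/n}+HL/n$ of its mean with probability at least $1-2e^{-L}$.

**Sampling without replacement [9].** The fraction of marked items in a uniformly random $m$-subset exceeds the population fraction by more than $t$ with probability at most $e^{-2mt^2}$.

**Average-reward optimality equation [10, Chapters 8–9].** For a kernel of finite diameter and any $w:\mathcal X\to\mathbb R$, there are $g\in\mathbb R$ and $h:\mathcal S\to\mathbb R$ with

$$g+h(s)=\max_a\{w(s,a)+Ph(s,a)\}\qquad\text{for all }s.\tag{4}$$

## Appendix B: Additional Technical Background

### B.1 Stationary distributions and visit counts

The first lemma is the standard span bound; compare [11].

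**Lemma 2.** *If $w\ge0$ and $P$ has diameter at most $D$, then in (4) we have $g=g(w):=\max_{\lambda\in\Omega(P)}\langle w,\lambda\rangle$ and $\max h-\min h\le Dg$.*

*Proof.* Averaging $w(s,a)+Ph(s,a)-h(s)\le g$ over $\lambda\in\Omega(P)$ gives $\langle w,\lambda\rangle\le g$. Equality holds for a stationary distribution of the greedy policy. Since $w\ge0$, the process $h(s_t)-tg$ is a supermartingale under every policy. Stopping it when the fastest policy from $s$ reaches $s'$ gives $h(s)\ge h(s')-Dg$. ∎

**Lemma 3 (Visit counts).** *Let $\nu$ count the visits to each pair during $T\ge D$ steps of any adaptive control of $P$. Then $\mathbb E\nu\le2T\lambda$ coordinatewise for some $\lambda\in\Omega(P)$. Moreover, with probability at least $1-2^{|\mathcal S|}e^{-2T/D^2}$, there is a $\lambda\in\Omega(P)$, depending on $\nu$, with $\nu\le3T\lambda$.*

*Proof.* Let $M=\max_{E\subseteq\mathcal S}\sum_{t<T}(\mathbf 1\{s_{t+1}\in E\}-P(E|x_t))$. For $w\ge0$, shift $h$ into $[0,Dg(w)]$ and sum (4) along the trajectory:

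$$\langle w,\nu\rangle\le(T+D)g(w)+\sum_{t<T}\big(h(s_{t+1})-Ph(x_t)\big)\le(T+D+DM)\,g(w).$$

By the minimax theorem, a vector $y$ with $\langle w,y\rangle\le a\,g(w)$ for all $w\ge0$ satisfies $y\le a\lambda$ for some $\lambda\in\Omega(P)$. The middle sum has mean zero, which proves the first claim. Azuma–Hoeffding and a union bound give $\mathbb P(M>T/D)\le2^{|\mathcal S|}e^{-2T/D^2}$, which proves the second. ∎

The next lemma extends randomized rounding of fractional covers by exploiting the convexity of $\Omega(P)$.

**Lemma 4 (Rounding).** *Let $\theta\in(0,1)$, $\beta\in(0,1]$ and $J=\lceil\log_2(1/\theta)\rceil$. Suppose a random $\lambda\in\Omega(P)$ satisfies $\mathbb E(\lambda(x)-\theta)_+\ge\beta\theta$ for every $x$. Then $\Lambda_j\ge\theta$ for every integer $j\ge2J\log(2d)/\beta$.*

*Proof.* Fix $x$ and let $p_i=\mathbb P(\lambda(x)>2^i\theta)$ for $0\le i<J$. Splitting $\int_\theta^1\mathbb P(\lambda(x)>y)\,dy$ dyadically gives $\sum_i2^ip_i\ge\beta$.

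Choose $i$ uniformly, and let $\bar\lambda\in\Omega(P)$ be the average of $2^i$ independent copies of $\lambda$. If one copy exceeds $2^i\theta$ at $x$, then $\bar\lambda(x)\ge\theta$. Hence

$$\mathbb P(\bar\lambda(x)\ge\theta)\ge\frac1J\sum_i\big(1-(1-p_i)^{2^i}\big)\ge\frac1{2J}\sum_i\min\{1,2^ip_i\}\ge\frac\beta{2J}.$$

So $j$ independent copies of $\bar\lambda$ all fall below $\theta$ at $x$ with probability at most $1/(2d)$. A union bound over $x$ finishes the proof. ∎

### B.2 Coverage profiles

**General bounds.** Take $w=\mathbf 1_{\{x\}}$. Equation (4) and Lemma 2 give $g\ge1-Dg$, so $\Lambda(\{x\})\ge1/(D+1)$. Averaging yields $1/((D+1)|U|)\le\Lambda(U)\le1/|U|$, and therefore

$$\frac1{(D+1)\lceil d/j\rceil}\le\Lambda_j\le\frac1{\lceil d/j\rceil}.$$

Bound (3) follows because $\bar\varepsilon^2\lceil d/k\rceil\le\bar\varepsilon^2+d/N$.

**Grid-worlds.** Suppose transitions are deterministic and every move can be undone in one step. A depth-first tour that also plays and undoes each pair has length at most $4d$. Cut it into $j$ segments and traverse each back and forth. This gives $\Lambda_j\ge1/(2\lceil4d/j\rceil)$.

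**Comparison with [1].** Suppose $N$ given policies provide each pair with at least $\overline N$ sources, each visiting it with probability at least $\Lambda_{\min}$. Apply Lemma 4 to the stationary distribution of a uniformly random agent, with $\theta=\frac12\Lambda_{\min}\min\{1,\bar\varepsilon^2\overline N\}$ and $\beta=1/k$. Together with (2), this gives

$$\frac{\bar\varepsilon}{\sqrt{\Lambda_k}}=\widetilde O\left(\frac{\varepsilon+\overline N^{-1/2}}{\sqrt{\Lambda_{\min}}}\right).$$

The right side is the coverage factor in [1, Theorem 3].

**Proposition 1.** *Let $n$ be a power of two. Let $\varphi:[n]\to(0,1]$ be nondecreasing, with $\varphi(j)/j$ nonincreasing and $\varphi(1)\le1/n$. Some communicating kernel with $3n-1$ pairs satisfies $\varphi(j)/16\le\Lambda_j\le\varphi(j)$ for all $j\le n$.*

*Proof.* Take a hub and $n$ leaves. Each leaf has one action, which returns to the hub. The hub has one action for each dyadic block of leaves. For a block of size $n/i$, this action moves to each leaf of the block with probability $\varphi(i)$, and otherwise stays at the hub.

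In any partition into $j$ regions, some region contains $a\ge n/j$ leaves. An action for a block of size $n/i$ enters these leaves with probability at most $\varphi(i)\min\{a,n/i\}\le a\varphi(j)$. Hence $\Lambda_j\le\varphi(j)$.

Conversely, let $j$ be a power of two. Give each policy one block of size $n/j$ and a share of at most $2n/j$ hub actions. At the hub it plays its block's action with probability $1/2$, and otherwise a uniformly random action from its share. The hub has stationary mass at least $1/2$, so $\Lambda_j\ge\min\{\varphi(j)/4,\,j/(8n)\}\ge\varphi(j)/8$. General $j$ costs another factor of two. ∎

## Appendix C: Proof of Theorem 1

The pilot follows the known-state method of Kearns and Singh [12]. The patrol adapts the exponential-weights approach of [6] to trajectories without resets.

**Lemma 5 (Pilot).** *With probability at least $1-N(d+1)e^{-L}$, the kernel $\widehat P$ is within $1/(4D)$ of $P$.*

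*Proof.* Fix an honest agent, and call an estimate *accurate* if its total variation error is at most $1/(16D)$. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, a given pair receives an inaccurate estimate with probability at most $e^{-L}$.

Suppose that at the start of a block some pair is unknown and all known pairs are accurate. By Markov's inequality, some policy plays an unknown pair within the block with probability at least $1/2$. For each policy, the true and estimated probabilities of doing so differ by at most $2D/(16D)=1/8$. So the chosen policy succeeds with probability at least $1/4$.

Count every block that does not start in this situation as a success. By the Chernoff bound, at least $dn_0$ of the $8dn_0$ blocks succeed, except with probability $e^{-dn_0/4}\le e^{-L}$. If this happens and no estimate is inaccurate, all pairs become known.

Thus, with the stated probability, all honest reports are within $1/(16D)$ of $P$. Each of them then passes the server's test. Any report that passes is within $1/(8D)$ of an honest report, and so within $3/(16D)$ of $P$. ∎

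**Lemma 6 (Patrol).** *Suppose $\widehat P$ is within $1/(4D)$ of $P$. Then $\widehat\Lambda\ge\frac23\Lambda_{k_0}$. Each honest agent fails to collect its samples with probability at most $d\exp(-T\widehat\Lambda/(512D))$.*

*Proof.* Fix a target state, and let $\tau(s)\in[0,D]$ be the optimal expected time to reach it under $P$. Away from the target, the optimal action $a$ satisfies $\widehat P\tau(s,a)\le\tau(s)-3/4$. Hence $\widehat P$ has diameter at most $2D$.

For $w\ge0$, let $(\hat g,\hat h)$ solve (4) for $\widehat P$. By Lemma 2, $\hat h$ has span at most $2D\hat g$, so

$$\|P\hat h-\widehat P\hat h\|_\infty\le\hat g/2.\tag{5}$$

Averaging (4) for $\widehat P$ over $\lambda\in\Omega(P)$ now gives $g(w)\le\frac32\hat g$. By the minimax theorem, $\Lambda(U)$ is the minimum of $g(w)$ over probability vectors $w$ on $U$. This proves the first claim.

For the second, let $\Phi=\sum_{x\in U}e^{-\nu(x)/(8D)}$, and normalize the block's weights $w$ to sum to one. Then $\hat g\ge\widehat\Lambda$. By (5), the greedy action satisfies $w(s,a)+P\hat h(s,a)-\hat h(s)\ge\hat g/2$. Telescoping shows that the block's visit counts $\nu'$ satisfy, conditionally on the past,

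$$\mathbb E\langle w,\nu'\rangle\ge4D\hat g-2D\hat g\ge2D\widehat\Lambda.$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, each block multiplies $\mathbb E\Phi$ by at most $1-\widehat\Lambda/8$. There are at least $T/(32D)$ blocks, so at the end $\mathbb E\Phi\le de^{-T\widehat\Lambda/(256D)}$. A pair with fewer than $n$ visits forces $\Phi\ge e^{-T\widehat\Lambda/(512D)}$. Markov's inequality completes the proof. ∎

The next lemma is a form of the total-variance argument of Azar et al. [13].

**Lemma 7 (Residual to error).** *Let $Q\in[0,H]^{\mathcal X}$, $V=\max_aQ(\cdot,a)$ and $\alpha\le H^{-1/2}$. If $|Q(x)-B_x(V)|\le\eta(x):=\alpha(\sigma_x(V)+4\sqrt H)$ for all $x$, then $\|Q-Q^*\|_\infty\le18\alpha H^{3/2}$.*

*Proof.* For a deterministic policy $\pi$, let $P^\pi$ be the induced kernel on pairs, and let $G=(I-\gamma P^\pi)^{-1}$. We have $Q-Q^*\le G\eta$ when $\pi$ is greedy for $Q$, and $Q^*-Q\le G\eta$ when $\pi$ is optimal.

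Set $(Z,W)=(Q,V)$ in the first case and $(Z,W)=(H-Q,H-V)$ in the second. In both cases,

$$0\le Z\le H,\qquad0\le W(s)\le Z(s,\pi(s)),\qquad Z\le1+\eta+\gamma PW.$$

Therefore $Z^2-(\gamma PW)^2\le2H(1+\eta)$, and

$$\gamma^2\mathrm{Var}_P(V)=\gamma^2P(W^2)-(\gamma PW)^2\le-(I-\gamma P^\pi)Z^2+2H(1+\eta).$$

Apply $G$ and write $E=G\eta$. Since $\sigma^2\le\frac12+2\gamma^2\mathrm{Var}_P(V)$ and $G\mathbf 1=H\mathbf 1$, we obtain $G\sigma^2\le5H^2+4HE$ coordinatewise. By Cauchy–Schwarz,

$$E\le\alpha\sqrt{H(5H^2+4HE)}+4\alpha H^{3/2}\le7\alpha H^{3/2}+2\alpha^2H^2+E/2.$$

Hence $E\le18\alpha H^{3/2}$. ∎

**Proof of Lemma 1.** We may assume $\alpha\le H^{-1/2}$, since the error never exceeds $H$. Generate the patrol samples from independent i.i.d. sequences, one for each agent and pair. Define honest reports using the first $n$ entries of each sequence. These are the actual reports whenever all samples are collected.

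*Step 1: two extreme attacks.* For $V\in[0,H]^{\mathcal S}$, let $F^+_x(V)$ and $F^-_x(V)$ be the trimmed means at $x$ when all adversaries report $H$ and $0$, respectively. Both maps are monotone and $\gamma$-Lipschitz in the supremum norm. Let $V^\pm$ be the fixed point of $V\mapsto(\max_aF^\pm_{(s,a)}(V))_s$, and let $Q^\pm=F^\pm(V^\pm)$. Every attack gives $F^-(V_t)\le Q_{t+1}\le F^+(V_t)$. By induction,

$$Q^--\gamma^tH\le Q_t\le Q^++\gamma^tH.\tag{6}$$

*Step 2: a fixed value function.* Let $V$ be independent of the samples at $x$, and put $a=\sqrt{2L/n}\,(\sigma_x(V)+\sqrt H)$. The parameter choices ensure

$$m\ge\bar\varepsilon^{-2},\qquad f\le\tfrac54\bar\varepsilon m,\qquad m-2f\ge\kappa m/2.$$

We use Bernstein's inequality and $n\ge HL$. Except with probability $2(N+1)e^{-L}$, each honest report is within $a$ of $B_x(V)$, and their average is within $a\sqrt{2/m}$.

Every retained report lies in the range of the honest reports. The retained set is obtained from the honest set by removing at most $2f$ reports and adding at most $f$. Hence

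$$|F^\pm_x(V)-B_x(V)|\le\frac{a\sqrt{2m}+3fa}{m-2f}\le\alpha(\sigma_x(V)+\sqrt H).\tag{7}$$

*Step 3: decoupling.* We use the absorbing-state idea of Agarwal et al. [14]. Fix a sign. Let $V^{s,u}$ be the fixed point of the map in Step 1 with its $s$-coordinate replaced by the constant $u\in[0,H]$. This vector is independent of the samples at state $s$. It is $1$-Lipschitz in $u$, and it equals $V^\pm$ when $u=V^\pm(s)$.

Apply (7) to $V^{s,u}$ at every pair with state $s$, for all $s$, both signs, and all multiples $u$ of $\alpha$ in $[0,H]$. There are at most $2HNT$ such multiples. The total failure probability is thus at most $16dHN^2Te^{-L}=4\delta/5$. Choosing $u$ within $\alpha$ of $V^\pm(s)$ gives

$$|Q^\pm(x)-B_x(V^\pm)|\le\alpha(\sigma_x(V^\pm)+\alpha+\sqrt H)+2\alpha\le\alpha(\sigma_x(V^\pm)+4\sqrt H).$$

Lemma 7, inequality (6) and $\gamma^K\le1/(NT)\le\alpha$ complete the proof. ∎

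**Completion of the proof of Theorem 1.** The pilot and the patrol each take at most $T/2$ steps. Since $k\le2\bar\varepsilon^2N$ and $k_0\ge\kappa^2\bar\varepsilon^2N/(18L)$, inequality (2) gives $\Lambda_{k_0}\ge\kappa^2\Lambda_k/(37L)$. On the event of Lemma 5, Lemma 6 and the hypothesis on $T\Lambda_k$ give

$$n\ge\max\{HL,\ c\kappa^2T\Lambda_k/L\},$$

and some honest patrol fails with probability at most $Nde^{-L}$.

If $k_0=1$, the single committee has at most $f$ adversaries. Otherwise $m\ge m_0$. Since $\mathcal B$ is independent of the lottery, each committee then has more than $f$ adversaries with probability at most $e^{-m\kappa^2\bar\varepsilon^2/8}\le e^{-L}$.

The pilot, lottery and patrol together fail with probability at most $4Nde^{-L}\le\delta/5$. Lemma 1 now gives the theorem. The same proof applies to any prescribed partition, with $\min_i\Lambda(U_i)$ in place of $\Lambda_{k_0}$, provided $T\min_i\Lambda(U_i)\ge C(D+H)L$. ∎

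## Appendix D: Proofs of Theorems 2 and 3

### D.1 A testing problem

Fix a known kernel $P$ and numbers $u,\Delta\in(0,1/2]$, and put $v=u\Delta^2$. Each pair carries a coin, which an agent tosses independently whenever it plays that pair. In world $0$, all coins are $\mathrm{Ber}(u)$. In world $x\in\mathcal X$, coin $x$ is instead $\mathrm{Ber}(u(1-\Delta))$. The $\chi^2$ bound gives

$$\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u(1-\Delta))\big)\le4v.\tag{8}$$

A protocol *wins* if it correctly decides whether the world is $0$, with probability at least $3/4$, in every world and against every adversary.

**Proposition 2.** *Suppose $P$ has diameter at most $D$ and $T\ge D^2(|\mathcal S|+\log(4NT))$.*

*(i) If $T\Lambda_k\ge1$ and some protocol wins, then $v>2^{-15}\bar\varepsilon^2/(\ell^2T\Lambda_k)$.*

*(ii) If some protocol with fixed behavior policies wins, then $v>2^{-10}\bar\varepsilon^2/(T\Lambda_1)$.*

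The classical contamination argument, used in [1, 15, 16], makes two worlds look alike. For part (i) we need all $d+1$ worlds to look alike at once. We obtain this from the normalized maximum likelihood distribution [17].

**Lemma 8 (Simultaneous forgery).** *Let $p\in(0,1)$, and let $b\le p^2/(8\ell v)$ be a nonnegative integer. Let $\mu_\omega$ be the law, in world $\omega$, of an array of $b$ tosses of each coin. There is a single distribution $q$ with $q\ge(1-p)\mu_\omega$ for every $\omega\in\{0\}\cup\mathcal X$.*

*Proof.* Let $Z$ be the total mass of $\max_\omega\mu_\omega$, and set $q=\max_\omega\mu_\omega/Z$. It suffices to prove $Z\le e^p$.

A toss $Y$ of coin $x$ contributes the factor $1-\Delta(Y-u)/(1-u)$ to $\mu_x/\mu_0$. For $s\ge0$, the inequality $e^{-s}\le1-s+s^2/2$ gives $\mathbb E_0e^{-s(Y-u)}\le e^{us^2/2}$. Using $1+y\le e^y$, we obtain $\mathbb E_0(\mu_x/\mu_0)^t\le e^{2t^2vb}$ for $t\ge1$. By Jensen's inequality and $\log(d+1)\le\ell$,

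$$Z\le\Big(\sum_\omega\mathbb E_0(\mu_\omega/\mu_0)^t\Big)^{1/t}\le\exp(\ell/t+2tvb).$$

Take $t=2\ell/p$. ∎

**Proof of Proposition 2(i).**

*Step 1: the attack.* Let $p=\varepsilon/16$, and let $b$ be as in Lemma 8. When $b=0$ we use no adversaries, so this value is also allowed when $\varepsilon=0$.

Corrupt each agent independently with probability $p$. In world $\omega$, a corrupted agent draws its first $b$ tosses of all coins from $(q-(1-p)\mu_\omega)/p$. In every other respect it follows the protocol, with correctly distributed transitions and later tosses. By Markov's inequality, $\mathbb P(|\mathcal B|>\varepsilon N)\le1/16$. So a winning protocol is correct with probability at least $11/16$ in each world.

After averaging over $\mathcal B$, all agents run the protocol on independent initial arrays of law $q$, *in every world*. Worlds $0$ and $x$ therefore differ only in an agent's tosses of coin $x$ after its first $b$. Let $\nu_i$ be agent $i$'s visit counts. The chain rule, (8) and Pinsker's inequality give

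$$4v\sum_i\mathbb E_0(\nu_i(x)-b)_+\ge2(3/8)^2\ge\frac14\qquad\text{for every }x.\tag{9}$$

The law under $\mathbb E_0$ is the same for all $x$.

*Step 2: passing to stationary distributions.* By Lemma 3, we have $\nu_i\le3T\lambda_i$ for a random $\lambda_i\in\Omega(P)$, except with probability $1/(4NT)$. On the exceptional event choose $\lambda_i$ arbitrarily. These events contribute at most $1/4\le1/(32v)$ to the sum in (9). Let $\lambda=\lambda_I$ for a uniformly random agent $I$, and put $\theta=b/(3T)$. Then

$$\mathbb E(\lambda(x)-\theta)_+\ge\frac1{96NTv}\qquad\text{for every }x.\tag{10}$$

Taking $b=0$ and using $\mathbb E\lambda\in\Omega(P)$ gives

$$v\ge\frac1{96NT\Lambda_1}.\tag{11}$$

This proves (i) when $\bar\varepsilon^2N\le\ell$.

*Step 3: rounding.* Otherwise $\bar\varepsilon=\varepsilon$ and $k\ge\ell$. Take $b=\lfloor\varepsilon^2/(2048\ell v)\rfloor$. Then (10) implies $\theta<1$ and

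$$\mathbb E(\lambda(x)-\theta)_+\ge\frac{64\ell\theta}{\varepsilon^2N}\ge\frac\ell k\,\theta.$$

We claim that $\theta\le4\ell\Lambda_k$. This is immediate if $\theta<\Lambda_1$. If $\theta\ge\Lambda_1$, then $J\le2\ell$ in Lemma 4. That lemma, with $\beta=\ell/k$, and inequality (2) give

$$\theta\le\Lambda_{2Jk}\le2J\Lambda_k\le4\ell\Lambda_k.$$

Consequently $\varepsilon^2/(2048\ell v)<b+1\le13\ell T\Lambda_k$, which proves (i). ∎

**Proof of Proposition 2(ii).** An agent's *record* consists of its private coins, trajectory and tosses. Under fixed behavior policies, honest records are independent and unaffected by messages. By Lemma 3 and convexity, some pair $x$ satisfies $\frac1N\sum_i\mathbb E_0\nu_i(x)\le2T\Lambda_1$ in the uncorrupted world $0$.

Let $\mu_{i,0}$ and $\mu_{i,x}$ be the laws of agent $i$'s record in the two worlds, and let $\tau_i$ be their total variation distance. By (8), Pinsker's inequality and Jensen's inequality,

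$$\sum_i\tau_i\le2N\sqrt{vT\Lambda_1}.$$

Corrupt agent $i$ independently with probability $\tau_i/(1+\tau_i)$. In either world, its record can then be given the law $\max\{\mu_{i,0},\mu_{i,x}\}/(1+\tau_i)$. The two worlds become indistinguishable.

If $v\le2^{-10}\varepsilon^2/(T\Lambda_1)$, then $\mathbb E|\mathcal B|\le\varepsilon N/16$. A winning protocol would then be correct with probability at least $11/16$ in both worlds, which is impossible. Combining this with (11) proves (ii). ∎

### D.2 Reduction from testing to estimation

Suppose each world is realized by an MDP whose samples can be simulated in the testing problem, and $\|Q_x^*-Q_0^*\|_\infty\ge\Gamma$ for all $x$. A protocol with error below $\Gamma/2$ then wins, by answering "world $0$" exactly when $\|\widehat Q-Q_0^*\|_\infty<\Gamma/2$.

Set $v$ equal to the threshold in Proposition 2(i) for Theorem 2, and to the threshold in Proposition 2(ii) for Theorem 3. No protocol of the relevant type wins, so its error is at least $\Gamma/2$. The hypotheses on $T\Lambda_k$ and $T\Lambda_1$ ensure $\Delta\le1/2$ in both constructions below.

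**The family $\mathfrak M(P)$.** Take $u=1/2$ and use the toss as the reward. Monotonicity gives $Q_x^*\le Q_0^*$. Hence $Q_0^*(x)-Q_x^*(x)\ge\Delta/2=\sqrt{v/2}$. This proves Theorem 2(a) and the first claim of Theorem 3.

**The family $\mathfrak M'$.** Take $u=1/H$. Let $P'$ be the lazy kernel that moves according to $P$ with probability $u$ and otherwise stays put. It has diameter at most $DH$, and $\Omega(P')=\Omega(P)$. We apply Proposition 2 to $P'$.

Augment the state with a bit $z$, initially $0$, and let the reward be $z$. When $z=0$, the bit flips with probability $u$, using private randomness. When $z=1$, it flips if the coin of the pair just played shows $1$. This defines one MDP per world, and these MDPs form $\mathfrak M'$.

*Separation.* In world $0$, all actions tie, and the value is a function $V_0(z)$ with

$$V_0(1)-V_0(0)=\frac1{u+2\gamma u}\ge\frac H3.$$

The Bellman operator of world $x$ leaves $Q_0^*$ unchanged except at $(x,z=1)$. There it adds $\gamma u\Delta(V_0(1)-V_0(0))\ge\Delta/6$. Hence $Q_x^*\ge Q_0^*$.

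Playing $(x,1)$ leaves the augmented state unchanged with probability at least $(1-u)^2=\gamma^2$. Because actions tie in world $0$, the gap $\Gamma_x=(Q_x^*-Q_0^*)(x,1)$ satisfies $\Gamma_x\ge\Delta/6+\gamma^3\Gamma_x$. Therefore

$$\Gamma_x\ge\frac{H\Delta}{18}=\frac{H^{3/2}\sqrt v}{18}.$$

*Profile.* Forgetting $z$ maps stationary distributions into $\Omega(P')$, so the augmented profile is at most $\Lambda_j$.

Conversely, take $\lambda\in\Omega(P')$, with state marginal $\lambda(s)$, and run its behavior policy while ignoring $z$. A Cesàro limit gives a stationary law $\rho(s,z)$ with $\rho(s,0)+\rho(s,1)=\lambda(s)$. Stationarity implies

$$\rho(s,z)\ge(1-u)^2\rho(s,z)+(1-u)u(1-\Delta)\rho(s,1-z).$$

Thus $\rho(s,z)\ge\rho(s,1-z)/8$, which gives $\rho(s,z)\ge\lambda(s)/9$. The augmented profile is therefore at least $\Lambda_j/9$.

*Diameter.* To reach $(s,z)$, first go to $s$. If the bit is wrong, wait for the next move or flip. The wait has mean at most $H$, and it ends in a flip without a move with probability at least $1/8$. Repeating this procedure shows that the diameter is at most $8(D+1)H$.

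This proves Theorem 2(b) and the second claim of Theorem 3. ∎
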